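# A Continuum Limit for Exact Maximum Volume Clustering on Nearest Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The *large volume principle* ranks the dichotomies of a sample by the volume they occupy in a hypothesis space. Existing clustering methods optimize a surrogate for this volume. We determine the large-sample limit of the exact volume for the Laplacian of the unweighted $k$-nearest neighbor graph, restricted to its largest component.

Let the samples be i.i.d. from a Lipschitz density $\rho$, bounded away from zero, on a bounded convex domain in $\mathbb R^d$ with $d\ge2$. Let $k$ lie between a sufficiently large constant and $n^\kappa$, where $\kappa<2/(d+2)$. We prove that the negative log-volume, divided by a deterministic factor of order $k^{1/d}n^{1-1/d}$, almost surely $\Gamma$-converges to the area of the cluster boundary weighted by $\rho^{1-1/d}$. Hence balanced dichotomies of maximum volume converge, along subsequences, to balanced partitions of least weighted area. The same limit holds for maximum margin clustering on this graph, so in this model volume and margin agree at leading order. The proof also gives the consistency of Cheeger cuts. All results allow $k$ to stay fixed as $n$ grows.

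## 1 Introduction

Discriminative clustering looks for the labeling of a sample that a classifier would find easiest. *Maximum margin clustering* (MMC) measures ease by the margin (Xu et al., 2004). Vapnik (1982) suggested another measure, the volume of the set of hypotheses that produce the labeling. El-Yaniv et al. (2008) developed this idea for ellipsoids of soft response vectors, and Niu et al. (2011) built *maximum volume clustering* (MVC) on it.

These works replace the volume by a Rayleigh quotient before any analysis begins. Niu et al. ran the resulting method on $k$-nearest neighbor ($k$-NN) graphs with small $k$, and saw it pull ahead of a margin method as the sample grew. They conjectured that the volume might reflect more of the structure of a large sample than the margin does. Behind this conjecture is a more basic question: which partition of the population does the large volume principle estimate?

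This paper answers that question for unweighted $k$-NN graphs, under the assumptions listed in the abstract and stated in Section 3.1. The principle estimates a balanced set $A$ that minimizes
$$\int_{\partial A}\rho^{1-1/d}.$$
It is therefore a low-density separation rule. The margin in the same hypothesis space has the same limit, so in this model the conjectured advantage is absent at leading order.

There are two obstacles. First, the volume is a high-dimensional integral that depends on the whole graph. Second, for fixed $k$ no local averaging takes place, and an optimal boundary adapts to individual samples. Even for ordinary graph cuts, the consistency theorems we know for i.i.d. samples require degrees much larger than $\ln n$. We express the log-volume as a monotone, subadditive function of the cut edges, and show that this function is almost local. A comparison of small pieces of boundary then identifies the limit.

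Section 2 defines the exact volume, and Section 3 states and proves the limit theorem. Section 4 discusses earlier work, and Section 5 concludes. The longer proofs are in the appendix.

## 2 The Exact Volume on a Graph

Let $G=(V,E)$ be a connected graph built from $n$ samples. Define the positive definite matrix $Q$ by
$$\mathcal E(h)=h^\top Qh=\sum_{uv\in E}(h_u-h_v)^2+\frac1n\sum_{v\in V}\deg(v)\,h_v^2 ,$$
and let $\mathcal H_Q=\{h\mid \mathcal E(h)\le1\}$. The *power* of the dichotomy given by $S\subset V$ is its relative volume
$$\mathcal P(S)=\frac{\operatorname{vol}\{h\in\mathcal H_Q\mid h>0\text{ on }S,\ h<0\text{ off }S\}}{\operatorname{vol}(\mathcal H_Q)} .$$
Rescaling the coordinates by $\sqrt{\deg(v)}$ turns $Q$ into the normalized Laplacian plus $I/n$, and leaves $\mathcal P$ unchanged.

Write $\partial S$ for the set of edges with exactly one end in $S$, and $y\in\{\pm1\}^V$ for the labels. The *margin* of $S$ is $\max_{h\in\mathcal H_Q}\min_v y_vh_v$. Truncation to $[-1,1]$ does not increase $\mathcal E$, so the margin equals
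$$\mathcal E(y)^{-1/2}=\Big(4|\partial S|+\tfrac1n\textstyle\sum_v\deg(v)\Big)^{-1/2}.$$
Thus MMC in $\mathcal H_Q$ minimizes $|\partial S|$.

Let $\varphi\sim N(0,Q^{-1})$. Since orthants are cones, $\mathcal P(S)$ is the probability that $\varphi$ has sign vector $y$. Let $\mathbb P^+$ be the law of $\varphi$ conditioned to be positive everywhere. For $F\subset E$ put
$$w_F(\varphi)=\exp\Big(-2\sum_{uv\in F}\varphi_u^+\varphi_v^+\Big),\qquad f(F)=-\ln\mathbb E^+w_F ,$$
where $a^+=\max(a,0)$. Reflecting the negative coordinates gives the identity
$$\mathcal P(S)=\mathcal P(V)\,e^{-f(\partial S)}. \tag{1}$$

We use three standard facts.

**Monotonicity** (Karlin & Rinott, 1980). Suppose densities $p,q$ satisfy $p(x\wedge x')\,q(x\vee x')\ge p(x)\,q(x')$. Then $q$ stochastically dominates $p$. If this holds with $q=p$, decreasing functions are positively correlated. The off-diagonal entries of $Q$ are nonpositive, so decreasing functions are positively correlated under $\mathbb P^+$. For the same reason, the field increases stochastically when we raise fixed boundary values or impose positivity at more vertices.

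**Shifts.** For a symmetric set $B$ and a function $0\le\Phi\le1$,
$$\mathbb P(\varphi\in h+B)\ge e^{-\mathcal E(h)/2}\,\mathbb P(\varphi\in B), \tag{2}$$
$$\sqrt{-\ln\mathbb E\,\Phi(\varphi+h)}\le\sqrt{-\ln\mathbb E\,\Phi(\varphi)}+\sqrt{\mathcal E(h)/2}. \tag{3}$$
These follow by applying Jensen's and Hölder's inequalities to the density of the shift. They also hold for the field conditioned to vanish on a set where $h$ vanishes.

**Šidák's inequality** (Šidák, 1967). For centered jointly Gaussian $X_i$,
$$\mathbb P(|X_i|\le a_i\text{ for all }i)\ge\mathbb P(|X_1|\le a_1)\,\mathbb P(|X_i|\le a_i\text{ for all }i\ge2).$$

## 3 The Large-Sample Limit

### 3.1 Basic Formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be bounded, open and convex. Let $\rho$ be a Lipschitz probability density on $\Omega$ with $\inf\rho>0$, and let $x_1,x_2,\dots$ be i.i.d. from $\rho$. Join two of the first $n$ samples if either is among the $k=k_n$ nearest neighbors of the other. Let $G=(V,E)$ be the largest component of this graph.

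For a set $A\subset\Omega$ of finite perimeter, with reduced boundary $\partial^*A$, define
$$\mathcal I(A)=\int_{\partial^*A\cap\Omega}\rho^{1-1/d}\,d(\text{area}).$$
Put $\mathcal I(A)=\infty$ for other sets. For facts about perimeter we refer to Ambrosio et al. (2000).

**Definition 1.** We write $S_n\to A$ if $|V|^{-1}\sum_{v\in S_n}\delta_v$ converges weakly to $\rho\,1_A\,dx$.

**Theorem 1 (Continuum Limit Theorem).** *There is a constant $k_0=k_0(\Omega,\rho)$ with the following property. Fix $0<\kappa<2/(d+2)$, and suppose $k_0\le k_n\le n^\kappa$ for large $n$. Then there are deterministic numbers $\sigma_n$, bounded away from $0$ and $\infty$, such that almost surely*
$$\mathcal I_n(S)=\frac{-\ln\mathcal P(S)}{\sigma_n\,k^{1/d}\,n^{1-1/d}}$$
*has the following three properties.*

1. *Every sequence with $\mathcal I_n(S_n)$ bounded has a convergent subsequence.*
2. *If $S_n\to A$, possibly along a subsequence, then $\liminf\mathcal I_n(S_n)\ge\mathcal I(A)$ along it.*
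3. *For every $A$ of finite perimeter, there are $S_n\to A$ with $\mathcal I_n(S_n)\to\mathcal I(A)$.*

*With another such sequence $\sigma'_n$, the same holds for $\mathcal I_n(S)=|\partial S|/(\sigma'_n\,k^{1+1/d}\,n^{1-1/d})$.*

Fix $0<\beta\le1/2$. Call $S$ *balanced* if $S$ and $V\setminus S$ each have at least $\lfloor\beta|V|\rfloor$ vertices. Call $A$ *balanced* if $\beta\le\int_A\rho\le1-\beta$.

**Corollary 2 (Consistency of MVC and MMC).** *Under the assumptions of Theorem 1, almost surely*
$$-\ln\max_{S\text{ balanced}}\mathcal P(S)=(1+o(1))\,\sigma_n\,k^{1/d}n^{1-1/d}\min_{A\text{ balanced}}\mathcal I(A).$$
*Moreover, every subsequence of maximizers has a further subsequence that converges to a balanced minimizer of $\mathcal I$. This convergence also holds for balanced dichotomies of maximum margin.*

If the minimizer is unique up to complementation, MVC and MMC therefore converge to the same partition.

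**Corollary 3 (Consistency of Cheeger cuts).** *Under the assumptions of Theorem 1, let $S_n$ minimize $|\partial S|/\min(|S|,|V\setminus S|)$. Almost surely, every subsequence has a further subsequence that converges to a minimizer of $\mathcal I(A)/\min(\int_A\rho,1-\int_A\rho)$.*

### 3.2 Geometry of the Graph

The constants $c,C>0$ may depend on $\Omega$ and $\rho$, but not on $n$ or $k$. Put
$$\ell=\ln n,\qquad m=e^{\sqrt\ell},\qquad N=(n/k)^{1/d}.$$
The notation $\tilde O(\cdot)$ hides a fixed power of $\ell$. Every fixed power of $\ell$ is $m^{o(1)}$, and every fixed power of $m$ is $N^{o(1)}$. The scale in Theorem 1 is $k^{1/d}n^{1-1/d}=kN^{d-1}$. All degrees lie between $k$ and $Ck$, by the usual covering of $\mathbb R^d$ with narrow cones.

Dilate the sample by $N$, and continue to write $\rho$ for $\rho(\cdot/N)$. An event is *overwhelming* if it fails with probability $O(n^{-a})$ for every $a$. We replace the sample by a Poisson process of intensity $k\rho$ on $N\Omega$. Conditioning on exactly $n$ points multiplies failure probabilities by $O(\sqrt n)$. By the Borel–Cantelli lemma, overwhelming events therefore hold for the original sample for all large $n$, almost surely.

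The upper bound on $k$ gives the following **coupling**. Take a ball in $N\Omega$ with center $x_0$ and radius $m^{O(1)}$. On this ball, the process is within total variation $o(1)$ of the homogeneous process of intensity $k\rho(x_0)$. Indeed, the squared Hellinger distance between the intensities is at most $k\,m^{O(1)}/N^2=o(1)$.

Use a bi-Lipschitz map from the unit cube onto $\overline\Omega$ to place two nested grids on $N\Omega$. The *cells* have diameter comparable to a sufficiently small constant. The *blocks* have diameter of order $m$. A *face* $\Pi$ is the common side of two blocks. Let $E(\Pi)$ be the set of edges whose segments meet $\Pi$, and let $s(x)=1+\operatorname{dist}(x,\Pi)$. Write $R(u,v)$ for effective resistance in $G$.

**Lemma 4.** *With overwhelming probability, the following hold. There are numbers $1\le D_x=\tilde O(1)$ indexed by the cells, and we write $D_v=D_x$ for $v\in x$.*

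*(a) Cell $x$ contains at most $kD_x$ points, and edges at any point $v$ have length at most $D_v$. For every face,*
$$\sum_{x:\,s(x)\le m}D_x^5\,s(x)^{-6/5}\le Cm^{d-1}. \tag{4}$$

*(b) For all $u,v\in V$, we have $R(u,v)\le C(|u-v|+D_u+D_v)/k$ and $R(u,v)=\tilde O(1/k)$.*

*(c) All components other than $G$ have diameter $\tilde O(1)$. Every block contains between $ckm^d$ and $Ckm^d$ vertices of $G$. A block $B$ at distance at least $m$ from the boundary contains $(\vartheta_n+o(1))\,k\int_B\rho$ of them, where $\vartheta_n$ does not depend on $B$.*

*(d) Each $S\subset V$ has an associated union of blocks $A(S)$ with two properties.*

- *Every face in the boundary of $A(S)$ has at least $ck^2m^{d-1}$ edges of $\partial S$ within distance $Cm$.*
- *Call $v\in V$ stray if it belongs to exactly one of $S$ and $A(S)$. The number of stray vertices in a block is at most $\tilde O(m^d/k)$ times the number of edges of $\partial S$ within distance $Cm$ of it.*

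We call such a configuration *regular*. Suppose two regular configurations agree within distance $\ell^C$ of a point. By (a) and (c), that point has the same neighbors in both, and lies in the largest component in both or in neither.

### 3.3 Locality of the Volume

In this subsection the configuration is regular.

**Lemma 5.** *We have $-\ln\mathcal P(V)=\tilde O(1)$. The function $f$ is monotone and subadditive, and*
$$c|F|/k\le f(F)\le\tilde O(|F|/k). \tag{5}$$

*Proof.* The degree-weighted mean of any vector $h$ has square at most $C\mathcal E(h)/k$. Also $(h_u-h_v)^2\le R(u,v)\mathcal E(h)$. Hence
$$\operatorname{Var}\varphi_v=\sup_h h_v^2/\mathcal E(h)=\tilde O(1/k).$$
Choose $H_0=\tilde O(k^{-1/2})$ with $\mathbb P(|\varphi_v|\ge H_0)\le n^{-2}$ for all $v$. The constant vector $H_0$ has energy $\tilde O(1)$, so (2) gives $-\ln\mathcal P(V)=\tilde O(1)$.

Dividing Gaussian tail bounds by $\mathcal P(V)$, we can now fix $H=\tilde O(k^{-1/2})$ such that
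$$H\ge\max(H_0,k^{-1/2}),\qquad \mathbb P^+(\max_v\varphi_v\le H)\ge\tfrac12,\qquad\mathbb E^+\varphi_v^2\le H^2. \tag{6}$$
Jensen's inequality gives the upper bound in (5). Monotonicity is clear. Subadditivity holds because the decreasing functions $w_F$ are positively correlated.

Let $\Delta\le Ck$ be the maximum degree. Under $\mathbb P^+$, given the other coordinates, $\varphi_v$ is a Gaussian of nonnegative mean and variance at least $1/(2\Delta)$, conditioned to be positive. So the field dominates $(|\zeta_v|/\sqrt{2\Delta})_v$, where the $\zeta_v$ are independent standard Gaussians. Split $F$ into $2\Delta$ matchings. Hölder's inequality gives
$$\mathbb E^+w_F\le\big(\mathbb E\,e^{-2|\zeta_1\zeta_2|}\big)^{|F|/(2\Delta)},$$
which is the lower bound in (5). □

The next lemma replaces $f$ by a local quantity. A *cutoff* for $F$ is a function $\theta:V\to[0,2]$ that equals $2$ at all endpoints of $F$. Put $U=\{\theta>0\}$ and $U'=\{\theta\ge1\}$. Let $\mathbb P_U$ be the law of $\varphi$ conditioned to vanish off $U$. For a sufficiently large $C$, define
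$$g=-\ln\mathbb E_U\big[w_F\,1\{\varphi>0\text{ on }U'\}\big],\qquad e=\ell^C\big(1+\mathcal E(\theta)/k\big).$$
The number $g$ depends on the graph only through the edges incident with $U$.

**Lemma 6 (Locality Lemma).** *For every cutoff, $\sqrt{f(F)}\le\sqrt g+\sqrt e$. If sets $F_i$ have cutoffs whose supports $U_i$ are disjoint and pairwise nonadjacent, then*
$$f\Big(\bigcup_iF_i\Big)\ge\sum_i(g_i-e_i).$$

*Proof.* We start with the second claim. Under $\mathbb P^+$, condition on the field outside $\bigcup U_i$. The fields on the $U_i$ become independent. Lower their boundary values to zero, and drop positivity on $U_i\setminus U'_i$. By monotonicity,
$$\mathbb E^+\prod_iw_{F_i}\le\prod_i\frac{\exp(-g_i)}{\mathbb P_{U_i}(\varphi>0\text{ on }U'_i)} .$$
Conditioning only reduces Gaussian variances. Thus (2), with $h=H\min(\theta_i,1)$, bounds the $i$-th denominator below by $\frac12\exp(-H^2\mathcal E(\theta_i)/2)$. This proves the second claim.

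For the first claim, let $\mathbb P_U^H$ be the law of $\varphi$ conditioned to equal $H$ off $U$. By (6) and monotonicity,
$$\mathbb E^+w_F\ge\tfrac12\,\mathbb E^H_U\big[w_F\,1\{\varphi>0\text{ on }U\}\big].$$
Put $\psi=H(1-(\theta-1)^+)$. It equals $H$ off $U'$ and vanishes at the endpoints of $F$. Under $\mathbb P^H_U$ we can write $\varphi=\psi+z+\xi$, where $\xi\sim\mathbb P_U$ and $\psi+z$ is the mean. The mean is $\mathcal E$-orthogonal to all functions supported in $U$, including $z$. Hence
$$\mathcal E(z)\le\mathcal E(\psi)\le H^2(\mathcal E(\theta)+Ck).$$
The last expectation is at least $\mathbb E\,\Phi(\xi+z)$, where
$$\Phi(\xi)=w_F(\xi)\,1\{\xi>0\text{ on }U'\}\,1\{\xi>-H\text{ on }U\setminus U'\}.$$
Given positive values on $U'$, the other coordinates of $\xi$ have nonnegative means. Therefore $\mathbb E\,\Phi(\xi)\ge\frac12\exp(-g)$. Now apply (3). □

The logarithmic factor in (5) is too large for modifying a positive fraction of a boundary. Along a face it can be removed.

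**Lemma 7.** *Every face satisfies $f(E(\Pi))\le Ckm^{d-1}$.*

From now on we use only monotonicity, subadditivity, (5), Lemma 6 and Lemma 7. The function $F\mapsto|F|/k$ also has these properties: in Lemma 6 take $g=|F|/k$ and $e=0$, and Lemma 7 transfers by (5). The remaining arguments thus cover volume and margin together.

### 3.4 The Cost of a Flat Boundary

Consider a cube of side $r$ in any orientation. Call it *$\varepsilon$-flat* for $A$ if, inside the cube, $A$ differs by volume less than $\varepsilon^2r^d$ from a half of the cube cut off parallel to a side. For each small $\varepsilon>0$, fix $\chi_\varepsilon\in C_c^1((0,1)^d)$ with $0\le\chi_\varepsilon\le1$ and $\int\chi_\varepsilon\ge1-\varepsilon$.

**Lemma 8.** *There is $\alpha(\varepsilon)>0$ such that every set $A$ of finite perimeter in $(0,1)^d$ has finitely many disjoint $\varepsilon$-flat cubes in $(0,1)^d$, with sides $r_i\ge\alpha(\varepsilon)$, satisfying*
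$$\sum_ir_i^{d-1}+\varepsilon\operatorname{Per}(A)\ge\Big|\int_A\nabla\chi_\varepsilon\Big| .$$

Choose $\varepsilon=\varepsilon_n\to0$ so slowly that $\varepsilon\ge1/\ell$ and $\alpha(\varepsilon)\ge1/\ell$. Put $b=m^{d+7}$.

A *slab* $K$ of side $r$ is a congruent copy of $[0,r]^{d-1}\times[-2\varepsilon r,2\varepsilon r]$. We call its last coordinate the *height*. A set $S$ is *admissible* if it contains every vertex of $K$ of height at least $\varepsilon r$, and none of height at most $-\varepsilon r$. Let $E(K)$ be the set of edges with both ends in $K$, and put
$$Z(K)=\min_{S\text{ admissible}}f(\partial S\cap E(K)).$$
We only use sides $r$ within a fixed power of $\ell$ of $b$. Approximating the upper half of $K$ by blocks and using Lemma 7 shows that $Z(K)\le Ckr^{d-1}$ in regular configurations.

The *reference model* has $\Omega=(0,1)^d$ and $\rho=1$, with the same $n$ and $k$. We take $k_0$ large enough for this model too. Let $M(r)$ be a median of $Z$ for the central axis-parallel slab of side $r$ in the reference model.

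**Lemma 9.** *Let $K$ be a deterministic slab of side $r\in[b/\ell^3,b\ell^3]$, at distance at least $\sqrt N$ from the boundary of $N\Omega$. Let $x_0$ be within distance $m^2b$ of $K$. Then, uniformly in these choices, with overwhelming probability*
$$Z(K)=M\big(r\rho(x_0)^{1/d}\big)+o(kr^{d-1}).$$

For large $n$, the normalization in Theorem 1 is
$$\sigma_n=\inf_{b/\ell^2\le r\le b\ell}\frac{M(r)}{kr^{d-1}}\le C. \tag{7}$$
It does not depend on $\Omega$ or $\rho$.

### 3.5 Proofs of the Main Results

*Proof of Theorem 1.* By (1) and Lemma 5, we may replace $-\ln\mathcal P(S)$ by $f(\partial S)$.

**Compactness.** Suppose $f(\partial S_n)=O(kN^{d-1})$, and put $A_n=A(S_n)$. By (5) and Lemma 4(d),
$$\operatorname{Per}(A_n)\le Cf(\partial S_n)/k,\qquad\#\{\text{stray vertices}\}=\tilde O(m^dkN^{d-1})=o(n). \tag{8}$$
So $A_n/N$ converges in $L^1$ along a subsequence. By Lemma 4(c), $S_n$ converges to the same set. In particular, under this energy bound, $S_n\to A$ implies $A_n/N\to A$ in $L^1$.

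**Upper bound.** First let $A$ be the intersection of $\Omega$ with a polyhedron whose boundary meets $\partial\Omega$ in a set of zero area. Let $r_*$ attain (7) up to $o(1)$.

Pack the facets of $NA$ inside $N\Omega$ with $(d-1)$-dimensional squares of side $mb$. Keep them at distance $2\sqrt N$ from the relative boundaries of the facets and from the boundary of the domain. Pack each square, with center $x_0$, by the midplanes of slabs of side $r_*\rho(x_0)^{-1/d}$, oriented with positive height toward $NA$. The uncovered part of the facets meets $o((N/m)^{d-1})$ blocks. By Lemma 9, these slabs $K_i$ satisfy
$$\sum_iZ(K_i)\le\big(\sigma_n\mathcal I(A)+o(1)\big)kN^{d-1}.$$

On blocks contained in $K_i$, let $S_n$ be an optimal set for $Z(K_i)$. Include any other block entirely if it is contained in $NA$, and exclude it otherwise. Then $S_n\to A$.

Admissibility prevents cut edges at the tops and bottoms of the slabs. So a cut edge not counted in some $Z(K_i)$ crosses a face within distance $Cm$ of a lateral wall or of the uncovered part. The lateral walls have total area $O(\varepsilon N^{d-1})$. Hence there are $o((N/m)^{d-1})$ such faces. Subadditivity and Lemma 7 give
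$$f(\partial S_n)\le\big(\sigma_n\mathcal I(A)+o(1)\big)kN^{d-1}. \tag{9}$$

Apply (9) to one nontrivial $A$. Together with (8) and lower semicontinuity of the perimeter, it yields $\liminf\sigma_n>0$. This completes property 1.

A countable family of such polyhedra approximates every set of finite perimeter, both in $L^1$ and in perimeter (Baldo, 1990). As $\rho$ is continuous, $\mathcal I$ converges too. A diagonal argument gives, for every such set, a sequence $S_n\to A$ with $\limsup\mathcal I_n(S_n)\le\mathcal I(A)$. So property 3 will follow from property 2.

**Lower bound.** Let $S_n\to A$ with $f(\partial S_n)=O(kN^{d-1})$. We find flat cubes for $A_n$, compare each with a slab, and add up the costs.

*Finding flat cubes.* Put $u_n(x)=b^{-d}\int_{A_n}\chi_\varepsilon((x'-x)/b)\,dx'$. Apply Lemma 8 in the cube $x+(0,b)^d$. It gives flat cubes with sides in $[b/\ell,b]$ and
$$\sum_i r_i^{d-1}+\varepsilon\operatorname{Per}\big(A_n;x+(0,b)^d\big)\ge b^d|\nabla u_n(x)|.$$
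Multiply by $\rho(x)^{1-1/d}$ and sum over a grid of spacing $b$, omitting cubes within $\sqrt N$ of the boundary. Averaging over translations of the grid turns the right side into $\int\rho^{1-1/d}|\nabla u_n|$ over the retained region.

After rescaling, $u_n\to1_A$ locally in $L^1$, and weighted total variation is lower semicontinuous. So a suitable translation gives disjoint flat cubes, with centers $z_i$, such that
$$\liminf N^{1-d}\sum_i\rho(z_i)^{1-1/d}r_i^{d-1}\ge\mathcal I(A). \tag{10}$$
Each flat cube contains perimeter at least $cr_i^{d-1}$, by the relative isoperimetric inequality. Hence $\sum_ir_i^{d-1}=O(N^{d-1})$.

Lemma 9 holds simultaneously for the polynomially many slabs whose centers, orientations and sides lie in a fixed $1/n$-net. In cube $i$, take the concentric slab of side $(1-\varepsilon)r_i$ whose upper half faces $A_n$. Let $K_i$ be a nearest slab in the net. By (7),
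$$\sum_iZ(K_i)\ge\sigma_nk\sum_i\rho(z_i)^{1-1/d}r_i^{d-1}-o(kN^{d-1}). \tag{11}$$

*Making the labels admissible.* Put $F_i=\partial S_n\cap E(K_i)$. Mark one point in every block, and choose $t$ uniformly in $[\varepsilon r_i/3,2\varepsilon r_i/3]$. Include all blocks marked above height $t$, and exclude all blocks marked below height $-t$. Keep $S_n$ on the other blocks. The result is admissible for $K_i$.

Each new cut edge has an end $v$ in a kept block at height within $Cm$ of $\pm t$. Either $v$ is stray, or its block is one where $A_n$ disagrees with the half cube.

- In the first case, all edges at $v$ together cost $\tilde O(1)$, by (5).
- In the second case, the edge crosses a face of that block. These faces together cost $Ckm^{d-1}$, and by flatness there are at most $C\varepsilon^2(r_i/m)^d$ such blocks.

A given block is this close to $\pm t$ with probability at most $Cm/(\varepsilon r_i)$. The expected cost of the second case is thus at most $C\varepsilon kr_i^{d-1}$. By (8), the expected cost of the first case, summed over $i$, is $\tilde O(m^{d+1}/b)\,kN^{d-1}$. Therefore
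$$\sum_iZ(K_i)\le\sum_if(F_i)+o(kN^{d-1}). \tag{12}$$

*Adding the costs.* Let $\theta_i$ decrease linearly from $2$ on $K_i$ to $0$ at distance $\varepsilon r_i/10$. The supports are disjoint and nonadjacent, and $e_i=\tilde O(kr_i^{d-2})$. The first part of Lemma 6 gives $f(F_i)\le(1+\varepsilon)g_i+2e_i/\varepsilon$. The second part and monotonicity then give
$$\sum_if(F_i)\le(1+\varepsilon)f(\partial S_n)+o(kN^{d-1}). \tag{13}$$
Combining (10)–(13) proves property 2. □

*Proof of Corollary 2.* Limits of balanced sets are balanced. By Theorem 1, it is enough to make the sequence in property 3 balanced when $A$ is balanced.

This requires moving $o(n)$ vertices, say into $S_n$. Fix a small $\delta>0$. Take a grid cube of blocks, of diameter of order $\delta N$, in which the complement of $NA$ has volume of order $N^d$. Add its vertices one at a time, block by block in lexicographic order, until balance holds.

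Every new cut edge crosses one of $O((\delta N/m)^{d-1})$ faces or lies in one unfinished block. The extra cost is at most $C\delta^{d-1}kN^{d-1}+\tilde O(km^d)$. Let $\delta\to0$ by a diagonal argument. □

*Proof of Corollary 3.* Take minimizers with $|S_n|\le|V|/2$. By Theorem 1, it is enough to show $|S_n|\ge cn$. Property 3 gives $|\partial S_n|\le Ck|S_n|/N$. By Lemma 4(d), there are $o(|S_n|)$ stray vertices. Hence $|A(S_n)|$ is of order $|S_n|/k$, and the complement of $A(S_n)$ has volume at least $cN^d$.

Lemma 4(d) also gives $\operatorname{Per}(A(S_n))\le C|A(S_n)|/N$. The relative isoperimetric inequality now forces $|A(S_n)|\ge cN^d$. □

## 4 Related Works

The analyses of El-Yaniv et al. (2008) and Niu et al. (2011; 2013; 2014) concern the Rayleigh quotient surrogate. Theorem 1 concerns the volume that this surrogate was designed to imitate.

For graph cuts, Maier et al. (2013) found the weight $\rho^{1-1/d}$ for a fixed separating surface and growing $k$. Convergence of optimal cuts was proved for neighborhood graphs by García Trillos et al. (2016) and Müller and Penrose (2020), and for $k$-NN graphs by García Trillos (2019). These theorems need degrees much larger than $\ln n$. They allow more general domains and larger degrees than ours, while Corollaries 2 and 3 reach bounded degree.

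Surface limits at bounded scale are known in other random media. Examples are uniformly spaced stochastic lattices (Alicandro et al., 2015), lattice percolation clusters (Gold, 2018), and homogeneous planar Poisson sets (Braides & Piatnitski, 2022). In each case the energy is a sum over edges. Our scheme of coarse-graining and comparing flat pieces comes from this literature and from the Wulff construction (Cerf & Pisztora, 2000). The detours in Lemma 4 follow Antal and Pisztora (1996).

Identity (1) reflects the known fact that the signs of a Gaussian free field, given its absolute values, form an Ising model (see Lupu & Werner, 2016). Lifting a field to make it positive is a standard device in the study of entropic repulsion (Bolthausen et al., 1995). The steps specific to the volume are Lemmas 6 and 7, which let this nonlocal quantity be treated as a surface energy.

## 5 Conclusions

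Under the assumptions of Theorem 1, exact maximum volume clustering is a consistent estimator of a balanced partition of least weighted area. This holds even for a fixed, sufficiently large number of neighbors. Maximum margin clustering on the same graph has the same set of possible limits.

Several questions remain open. The threshold $k_0$ is not explicit, so the small values of $k$ used by Niu et al. may lie below it. We give no convergence rate. We also do not show that $\sigma_n$ converges, which has no effect on the optimal partitions. Finally, the results concern exact optimizers, and do not address the accuracy of the SQP and SDP approximations used in practice.

## 6 Appendix: Supplementary Material

### 6.1 Proof of Lemma 4

**Good cells.** Cells are *adjacent* if they share a side, and *$*$-adjacent* if they touch. A cell is *typical* if its number of points is within a factor $2$ of its mean, which is of order $k$. It is *good* if all cells within a large constant distance are typical, and *bad* otherwise.

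Consider a ball whose radius is twice the largest cell diameter. We take the cells so small that such a ball contains at most $k$ points whenever the cells it meets are typical. Then the points of two adjacent cells with typical surroundings form a clique.

We claim that there is a constant $C_0$ with the following property.

(∗) *If the segment of an edge meets a good cell, the edge has length at most $C_0$. Its ends are joined to that cell by a chain of $O(1)$ such cliques.*

Indeed, let $v$ be among the $k$ nearest neighbors of $u$. The open ball of radius $|u-v|$ about $u$ contains at most $k$ points. If $|u-v|>C_0$, it contains a ball of radius $C_0/2$ centered on the segment, within distance $C_0/2$ of the good cell. By convexity of $\Omega$, this smaller ball contains many whole cells, and they are typical. For large $C_0$ they hold more than $k$ points, a contradiction. The constant in the definition of good cells is chosen after $C_0$.

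**Defects.** Put $\eta=2^{-d}/(20d)$. Let $T_x$ be the largest size of a $*$-connected set of cells that contains $x$ and has a fraction at least $\eta$ of bad cells. Put $T_x=0$ if there is no such set.

A cell is bad with probability at most $Ce^{-ck}$, and these events have a bounded range of dependence. At most $C^t$ $*$-connected sets of size $t$ contain $x$. So for $k\ge k_0$,
$$\mathbb P(T_x\ge t)\le e^{-ckt}\qquad(t\ge1).$$
With overwhelming probability, all $T_x\le\ell^2/k$. In particular, all cells are good if $k>\ell^2$.

Let $Y_x$ be the number of points within $T_x$ grid steps of $x$ in each coordinate, with $Y_x=0$ if $T_x=0$. Put
$$D_x=C(1+T_x+kY_x).$$
The tail bound and Cauchy–Schwarz give $\mathbb ED_x^5\le C$, uniformly in $k$. With overwhelming probability, all $D_x=\tilde O(1)$.

The bound on the number of points in (a) is immediate. By (∗), an edge at $x$ longer than $C_0$ meets only bad cells, so its length is at most $CT_x$.

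The sum in (4) has mean $O(m^{d-1})$. With overwhelming probability, each $D_x$ equals a truncated version that is bounded by $\tilde O(1)$ and determined within distance $\tilde O(1)$. Split the truncated sum into $\tilde O(1)$ sums of independent terms. The squared ranges of the terms add up to $\tilde O(m^{d-1})$, so Hoeffding's inequality gives (4). This proves (a).

**The largest component.** A *bad cluster* $\mathcal B$ is a $*$-connected component of bad cells. Since $d\ge2$ and $\mathcal B$ is small, one *main* component of its complement contains all cells outside its bounding box. Call the remaining cells the *hull* of $\mathcal B$. If $x$ lies in the hull, a $*$-path of at most $|\mathcal B|$ cells joins it to $\mathcal B$. Hence $|\mathcal B|\le T_x$.

The *rim* of $\mathcal B$ consists of the cells in the main component that are $*$-adjacent to $\mathcal B$. They are good, and they form a connected set (Deuschel & Pisztora, 1996, Lemma 2.1; Timár, 2013). Call a cell *core* if it lies in no hull.

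Join two core cells by a shortest grid path, and bypass each bad cluster on it along the rim. This gives a path of good cells, so the points of all core cells lie in one component. The detours are short. Indeed, a grid path of $t$ cells starting at $x$, together with the bad clusters it meets, has at most $2t+T_x$ cells, by the definition of $T_x$.

Suppose $x$ is not core, and choose a maximal hull containing it. The corresponding rim is core. To see this, note that the cluster and its $*$-neighbors form a connected set that avoids all other bad clusters. If another hull contained a rim cell, it would contain this set, and hence the chosen hull.

A graph path from $v\in x$ that leaves the hull has a segment meeting the rim. By (∗), $v$ is then joined to a core cell by at most $Y_x$ edges and $O(1)$ cliques, all within distance $C(1+T_x)$. Consequently, all components other than the one containing the core have diameter $\tilde O(1)$. Every cell is within distance $\tilde O(1)$ of the core, so the component containing the core is $G$.

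**Resistances.** A chain of $t$ cliques has resistance $O(t/k)$ between any vertices in its end cells. The paths just constructed therefore give the first bound in (b). They stay within distance $\tilde O(1)$ of a shortest grid path.

For each cell $x$, choose a vertex $v_x\in V$ within distance $\tilde O(1)$. For adjacent $x,x'$ there is a unit flow from $v_x$ to $v_{x'}$ of energy $\tilde O(1/k)$, supported within distance $\tilde O(1)$. Since $d\ge2$, any two cells are joined in the grid by a unit flow of energy $O(\ell)$. Superpose the local flows along it. Each edge is used by $\tilde O(1)$ local flows, so Cauchy–Schwarz gives the second bound in (b).

**Coarse-graining.** Color a good cell whose points lie in $V$ with $+$ if most of its points are in $S$, and with $-$ otherwise. Give all other cells color $0$. Let $A(S)$ be the union of the blocks in which most cells have color $+$.

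Consider a grid cube of $2^d$ blocks, with $t$ cells on a side. Every coordinate square of $t\times t$ cells in it has at least $(1-\eta)t$ disjoint good crossings in each direction. Otherwise, Menger's theorem and planar duality give a transverse $*$-path with at least $t$ cells and a bad fraction at least $\eta$. This contradicts the bound on $T_x$. The crossings are long, so they lie in $G$. In particular, more than half the cells of each block have nonzero color.

Suppose the cube has fewer than $\eta^2t^{d-1}$ adjacent pairs with colors $+$ and $-$. In each parallel family of coordinate squares, all but a fraction $\eta$ of the squares have fewer than $\eta t$ such pairs. In each of these squares, at least $(1-2\eta)t$ horizontal crossings are monochromatic, and so is some vertical crossing. The vertical one meets all horizontal ones. So a fraction $1-2\eta$ of the square has one color.

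Resampling one coordinate of a uniformly random cell thus changes its color with probability at most $5\eta$. Two independent cells differ in color with probability at most $5d\eta$. Hence one color covers a fraction $1-5d\eta$ of the cube, and at least three quarters of each of its blocks.

It follows that a boundary face of $A(S)$ forces at least $\eta^2t^{d-1}$ pairs of opposite colors nearby. Each pair carries $ck^2$ cut edges. This is the first claim of (d).

For the second claim, first let $k\le\ell^2$. A block with a stray vertex contains vertices both in $S$ and outside $S$. They are connected near the block, so there is a cut edge nearby. The block has only $\tilde O(m^d)$ vertices, and the claim follows.

Now let $k>\ell^2$, so that all cells are good. If the block is monochromatic, each stray vertex has $ck$ cut edges within its cell. Otherwise the block contains $ck^2$ cut edges and $O(km^d)$ vertices. This proves (d).

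**Counting vertices.** The cells of nonzero color give the lower bound in (c), and Poisson concentration gives the upper bound. If $k>\ell^2$, all points lie in $V$, and we take $\vartheta_n=1$.

Otherwise, a point lies in $V$ exactly when its component has more than $\ell^C$ points. With overwhelming probability, this is decided within distance $\tilde O(1)$. Let $\vartheta_n$ be the probability of the same event for a point added to a homogeneous Poisson process. By scaling, it does not depend on the intensity. The coupling and the Mecke formula give the mean asserted in (c). Hoeffding's inequality, applied as for (4), gives concentration. □

### 6.2 Proof of Lemma 7

Let $F=E(\Pi)$ and
$$h_v=\min\big(s(v)^{2/5}/\sqrt k,\ H\big).$$
The *collar* is the set of vertices with $h_v<H$. It lies within distance $\tilde O(1)$ of $\Pi$. Restricting to the event $0<\varphi<2h$ and using (2), we get
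$$f(F)\le\tfrac12\mathcal E(h)+8\sum_{uv\in F}h_uh_v-\ln\mathbb P\big(|\varphi_v|<h_v\text{ for all }v\big). \tag{14}$$
We show that each term is $O(km^{d-1})$. All sums over cells below have $s(x)\le m$ and are bounded using (4).

If $s(u)\le s(v)$, then $(h_u-h_v)^2\le D_u^2s(u)^{-6/5}/k$, and this vanishes unless $u$ is in the collar. Hence
$$\mathcal E(h)\le Ck\sum_xD_x^3s(x)^{-6/5}+\tilde O(1).$$
If $uv\in F$, then $s(u),s(v)\le2D_u$. So the second term of (14) is at most $Ck\sum_xD_x^4s(x)^{-2}$.

For the third term, we choose two kinds of *pins* in the collar.

- The first kind consists of all vertices with $D_v>s(v)^{2/3}$.
- The second kind is a maximal subset of the remaining vertices in which distinct $p,p'$ satisfy $|p-p'|>\min(s(p),s(p'))^{2/3}$.

By packing, there are $O(m^{d-1}2^{j(1-2d/3)})$ pins of the second kind with $2^j\le s<2^{j+1}$. Since $d\ge2$, this is $O(m^{d-1}2^{-j/3})$. Therefore
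$$\sum_{\text{pins }p}\ln\big(2+s(p)+D_p\big)\le Cm^{d-1}+Ck\sum_xD_x^5s(x)^{-2}=O(km^{d-1}). \tag{15}$$

The collar lies in a grid box made of $O(m^{d-1})$ columns of cells transverse to $\Pi$. Traverse these columns along a snake path, and list the pins $p_1,p_2,\dots$ in that order. The distance between consecutive pins is at most a constant times the sum of their values of $s$ and the number of columns passed.

Put $a=1/(2\sqrt k)$. Suppose the pins before $p_j$ have values in $[-a,a]$. By the maximum principle, the conditional mean of $\varphi_{p_j}$ is in $[-a,a]$ too. Its conditional variance is at most $R(p_{j-1},p_j)$. So it lies in $[-a,a]$ with conditional probability at least
$$c\,\big(1+kR(p_{j-1},p_j)\big)^{-1/2}.$$
For the first pin, use $\operatorname{Var}\varphi_{p_1}=\tilde O(1/k)$. Lemma 4(b) and (15) now give
$$\mathbb P\big(|\varphi_p|\le a\text{ for all pins }p\big)\ge\exp(-Ckm^{d-1}).$$

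By maximality, every other collar vertex $v$ has a pin $p$ of the second kind within distance $s(v)^{2/3}$. Then $s(p)\le2s(v)$, so $R(v,p)\le Cs(v)^{2/3}/k$. Hence
$$-\ln\mathbb P\big(|\varphi_v-\varphi_p|<h_v/2\big)\le C\exp\big(-cs(v)^{2/15}\big).$$
These terms sum to $O(km^{d-1})$ by (4). Outside the collar, each condition $|\varphi_v|<H$ fails with probability at most $n^{-2}$.

Since $a\le h_v/2$, all these conditions together imply $|\varphi_v|<h_v$ for every $v$. Šidák's inequality lets us multiply their probabilities, which bounds the third term of (14). □

### 6.3 Proof of Lemma 8

Fix $\varepsilon$ and write $\chi=\chi_\varepsilon$. Constants in this proof may depend on $\varepsilon$. Suppose that $A_j$ is a counterexample for $\alpha=1/j$. Take the empty family of cubes, and use $\int\nabla\chi=0$ and the relative isoperimetric inequality. This gives
$$\varepsilon\operatorname{Per}(A_j)<\Big|\int_{A_j}\nabla\chi\Big|\le C\min\big(1,\operatorname{Per}(A_j)^{d/(d-1)}\big).$$
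Thus $c\le\operatorname{Per}(A_j)\le C$, and a subsequence converges in $L^1$ to a set $A$.

Consider small cubes centered at a point of $\partial^*A$ and aligned with its normal. By De Giorgi's blow-up theorem, they are $\varepsilon$-flat and contain perimeter $(1+o(1))r^{d-1}$. Vitali's covering theorem gives a finite disjoint family of them with
$$\sum_ir_i^{d-1}\ge\operatorname{Per}(A)-\varepsilon c/2\ge\Big|\int_A\nabla\chi\Big|-\varepsilon c/2 .$$
For large $j$, these cubes are $\varepsilon$-flat for $A_j$ and have sides at least $1/j$. They then satisfy the required inequality for $A_j$, a contradiction. □

### 6.4 Proof of Lemma 9

**Comparing two configurations.** Let $\omega,\omega'$ be regular configurations, with functions $f,f'$. Suppose that a set $F$ of edges of $\omega$ lies within distance $3W$ of a set $\Xi$, where $W\ge m$. Let $\Lambda$ be the set of cells within distance $5W$ of $\Xi$. Suppose that the configurations differ in at most $J$ cells of $\Lambda$.

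Call a vertex within distance $4W$ of $\Xi$ *clean* if it is farther than $\ell^C$ from these $J$ cells. Let $F_0\subset F$ consist of the edges with both ends clean. On clean vertices, let $\theta$ equal $2$ up to distance $3W$ from $\Xi$ and decrease linearly to $0$ at distance $4W$. Put $\theta=0$ elsewhere.

The number $g$ for $F_0$ and $\theta$ is the same in both configurations. In both, $\mathcal E(\theta)=\tilde O(k^2(|\Lambda|/W^2+J))$. Lemma 6 therefore gives
$$\sqrt{f'(F_0)}\le\sqrt{f(F)}+\tilde O\Big(\sqrt{k\,(|\Lambda|/W^2+J)}\Big). \tag{16}$$

**Confining the boundary.** Let $\omega$ be regular, and let $S_0$ be optimal for $Z(K)$. We construct $\Xi$, $W$ and an admissible set $S$ whose cut edges in $K$ lie within distance $3W$ of $\Xi$, such that
$$f(\partial S\cap E(K))\le Z(K)+\tilde O(kr^{d-1}/m),\qquad \frac{|\Lambda|}{W^2}=O\Big(\frac{r^{d-1}}m\Big),\qquad|\Lambda|\le\frac{r^{2d-2}}{m^2}. \tag{17}$$

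For $d\ge3$, take $\Xi=K$, $W=r$ and $S=S_0$.

For $d=2$, take $W=m^3$. Let $\Xi$ consist of the boundary of $K$, its two sections at heights $\pm\varepsilon r$, and the boundary faces of $A(S_0)$ lying at least $Cm$ inside $K$. By (5), $|\partial S_0\cap E(K)|=O(k^2r)$. By Lemma 4(d), $\Xi$ is therefore covered by $O(r/m)$ sets of diameter $m$. So $|\Lambda|=O(rW^2/m)$, which gives the last two bounds in (17).

Choose $\tau$ uniformly in $[W,2W]$. Let $S$ agree with $S_0$ within distance $\tau$ of $\Xi$, and with $A(S_0)$ elsewhere in $K$. Blocks deep inside the two prescribed layers contain no stray vertices, so $S$ is admissible. Its cut edges in $K$ lie within distance $3W$ of $\Xi$.

Every new cut edge is incident with a stray vertex at distance $\tau\pm\tilde O(1)$ from $\Xi$. By Lemma 4(d), the expected number of such vertices is $\tilde O(m^2kr/W)$. By (5), some $\tau$ gives the first bound in (17).

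**Concentration.** Let a regular $\omega'$ differ from $\omega$ in at most $J=r^{d-1}/\sqrt m$ cells of $\Lambda$. Label its vertices in $K$ as follows.

- Vertices farther than $2W$ from $\Xi$ follow $A(S_0)$.
- The other clean vertices follow $S$.
- The remaining vertices follow the sign of their height.

This labeling is admissible. Take $F=\partial S\cap E(K)$. Each cut edge of the new labeling in $K$ belongs to $F_0$, or is one of the $\tilde O(k^2J)$ edges near the changed cells. By (5), (16), (17) and the bound $Z=O(kr^{d-1})$,
$$Z(K;\omega')\le Z(K;\omega)+t,\qquad t=kr^{d-1}/\ell .$$

We now use the convex distance inequality (Talagrand, 1995) in the following form. Let $\mathcal A,\mathcal A'$ be events in a product space. Suppose each point of $\mathcal A$ has a set of at most $L$ coordinates, on more than $J$ of which it differs from every point of $\mathcal A'$. Then $\mathbb P(\mathcal A)\,\mathbb P(\mathcal A')\le\exp(-J^2/(4L))$.

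The configurations in distinct cells are independent. So for every $z$,
$$\mathbb P(\text{regular},\ Z\le z)\ \mathbb P(\text{regular},\ Z>z+t)\le e^{-m/4}.$$
Hence $Z$ is within $2t$ of its median with overwhelming probability. The same holds in the reference model.

**Identifying the median.** Near $K$, couple the process with a homogeneous process of intensity $k\rho(x_0)$. A similarity of ratio $\rho(x_0)^{1/d}$ carries the latter to intensity $k$. We can choose it to carry $K$ to the reference slab of side $r\rho(x_0)^{1/d}$. Similarities preserve nearest neighbor graphs.

Thus, with probability $1-o(1)$, the actual and reference configurations are both regular, and their graphs coincide within distance $10r$ of $K$. Apply the comparison (16) in both directions, with $\Xi=K$, $W=r$ and $J=0$. The two values of $Z$ then differ by $o(kr^{d-1})$. Both are concentrated, so their medians also differ by $o(kr^{d-1})$. □
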